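# Exact Bayesian Persuasion under Coherent Risk: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which coherent risk measures an optimal signaling scheme can be computed exactly in polynomial time. Chen (2026) gave a linear program for a receiver who maximizes Conditional Value-at-Risk (CVaR). We extend it to *polytopal* risk measures, the worst-case expectations over densities whose law ranges over a fixed polytope. With $m$ states and $n$ actions the program has size $O(n^2m^{k+1})$, where $k$ is an invariant of the measure that we call its rank. CVaR has rank one. We then show that this class cannot be enlarged. Under the Exponential Time Hypothesis, a continuous, semialgebraic, law-invariant coherent risk measure admits a polynomial-time algorithm if and only if it is polytopal, and the exponent must grow linearly with the rank. Exact persuasion is NP-hard for expectiles, for mean–semideviation and for the Gini measure.

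## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a disclosure rule and a receiver acts on the resulting belief. If the receiver maximizes expected utility, one signal per action suffices and the best rule solves a linear program.

A receiver who is sensitive to downside risk is often modeled by a coherent risk measure (Artzner et al., 1999). Her value is then nonlinear in her belief, and one signal per action may be too few. Chen (2026, Theorem 1) showed that the sender's problem is nevertheless a polynomial-size linear program when the measure is CVaR. The reason is that CVaR is a maximum of few affine functions of the belief.

CVaR is one choice among many, and it is natural to ask how far this theorem reaches. We fix a law-invariant coherent risk measure, take the payoff tables and the prior as input, and classify the resulting problem.

**Our contributions.** The first result is an exact linear program for every polytopal risk measure (Theorem 1). The class contains finite mixtures of CVaRs and worst-case expectations over bounded densities under piecewise-linear divergence constraints. The size of the program is governed by the rank of the measure, the largest number of independent directions in which its value can have a kink at one belief.

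The second result is the converse. Under a regularity condition, every measure that is not max-affine in the belief gives an NP-hard problem (Theorem 3). A max-affine measure of rank at least $k$ encodes $k$-Clique (Theorem 4). A max-affine measure of finite rank is necessarily polytopal (Theorem 2). These statements combine into a dichotomy (Theorem 5): under the Exponential Time Hypothesis (ETH), whenever some polynomial-time algorithm exists, the linear program already is one.

### 1.1 Related Work

The closest work is Chen (2026), from which we take the idea of labeling a signal by an action and an active affine piece. That paper also solves the problem whenever all pieces are listed in the input, which already gives polynomial time for a fixed mixture of CVaRs. Its hardness result concerns a preference that is part of the input and is itself NP-hard to evaluate. Our lower bounds hold for each fixed measure. Anunrojwong, Iyer and Lingenbrink (2024) give a convex-programming framework for risk-conscious receivers. Dughmi and Xu (2016) treat computation under expected utility.

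In dual form, polytopal measures are polyhedral risk measures of the kind introduced by Eichhorn and Römisch (2005). Their primal form is a finite case of the optimal-transport representation of Bonalli, Bonnet-Weill and Pfeiffer (2025). What is new here is the characterization of this class by rank and by tractability. The behavior of risk measures under mixing of distributions is studied by Acciaio and Svindland (2013).

Our reductions pass through two known hard problems: quadratic programming with one negative eigenvalue (Pardalos and Vavasis, 1991) and norm maximization parameterized by dimension (Knauer, König and Werner, 2013). We prove the gap versions that we need. The first uses the sawtooth expansion of the square (Yarotsky, 2017; Beach, Hildebrand and Huchette, 2020).

## 2 The Coherent-Risk Persuasion Model

### 2.1 The Environment

An instance has $m$ states $\Omega$, $n$ actions $\mathcal A$, a full-support prior $\mu_0$, and payoffs $u(\omega,a)$ and $v(\omega,a)$ for the receiver and the sender. All data are rational, with total encoding length $L$.

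A signaling scheme splits $\mu_0$ into finitely many posteriors and recommends an action at each. It is incentive compatible if every recommendation is a best response, with ties allowed. We write $\mathrm{OPT}$ for the largest expected sender payoff of such a scheme.

### 2.2 Coherent Risk Preferences

Let $\rho$ be a law-invariant coherent risk measure on the bounded random rewards of an atomless standard probability space. Thus $\rho(X)$ depends only on the law of $X$, is monotone and superadditive, and satisfies $\rho(\alpha X+\beta)=\alpha\rho(X)+\beta$ for $\alpha\ge0$.

For $p$ in the simplex $\Delta_d$ and $x\in\mathbb R^d$, let $\rho(p,x)$ be the value of the lottery paying $x_j$ with probability $p_j$. At belief $\mu$ the receiver maximizes $\rho(\mu,u(\cdot,a))$ over $a$. Let $h(s)$ be the value of the lottery paying $1$ with probability $s$ and $0$ otherwise. We assume throughout that $\rho$ is *continuous*, meaning that $h(s)\to1$ as $s\to1$.

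By Kusuoka (2001) and Jouini, Schachermayer and Touzi (2006), $\rho(X)$ is the minimum of $\int\mathrm{CVaR}_r(X)\,\xi(dr)$ over a compact set of probability measures $\xi$ on $[0,1]$. Here $\mathrm{CVaR}_r$ averages the worst $r$-fraction of outcomes. Continuity excludes mass at $r=0$, so
$$
\rho(X)=\min_{\psi\in\Psi}\int_0^\infty\psi(\Pr[X>t])\,dt\qquad(X\ge0),\tag{1}
$$
where each $\psi\in\Psi$ is continuous, convex and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. We use three consequences.

- **(F1)** $\rho$ is 1-Lipschitz in the supremum norm and does not increase under mean-preserving spreads.
- **(F2)** On laws supported in a fixed bounded interval, $\rho$ is uniformly continuous in total variation, since $|\psi(s)-\psi(s')|\le1-h(1-|s-s'|)$. If all entries of $p$ and $p'$ are at least $\eta$, then $|\rho(p,x)-\rho(p',x)|\le2\|x\|_\infty\|p-p'\|_1/\eta$, since $\psi$ is $1/\eta$-Lipschitz on $[0,1-\eta]$.
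- **(F3)** $\rho(sF+(1-s)\delta_0)\le s\rho(F)$ for $s\in[0,1]$ and every bounded law $F$ on $[0,\infty)$.

The converse results need a regularity condition.

**Definition 1 (Tame risk measure).** For each $d$, consider the function
$$
(p,x,\eta)\mapsto\rho\Big((1-\eta)\sum_{j=1}^dp_j\delta_{x_j}+\eta\,\mathrm{Unif}[0,1]\Big).
$$
The measure is *semialgebraic* if each of these functions is semialgebraic with rational coefficients. More generally, it is *tame* if they are definable in one o-minimal expansion of the real field, and each can be evaluated at rational points within $2^{-b}$ in time polynomial in $b$ and the length of the point.

We use the following standard facts (van den Dries, 1998). A definable function on an open set is $C^3$ outside a closed definable set of lower dimension. The members of a definable family of sets have a bounded number of connected components. Definable maps do not raise dimension.

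### 2.3 Max-Affinity and Rank

Call $\rho$ *max-affine* if, for every $d$ and $x\in\mathbb R^d$, the function $\rho(\cdot,x)$ is a maximum of finitely many linear functions on $\Delta_d$. In that case let
$$
U(x)=\{c\in\mathbb R^d:\langle c,p\rangle\le\rho(p,x)\text{ for all }p\in\Delta_d\},
$$
$$
\partial(p,x)=\{c\in U(x):\langle c,p\rangle=\rho(p,x)\}.
$$

**Definition 2 (Rank).** The *rank* of a max-affine measure is the supremum of $\dim\partial(p,x)$ over all $d$, all $x\in\mathbb R^d$ and all full-support $p\in\Delta_d$.

## 3 Tractability and Optimization under Polytopal Risk

### 3.1 Polytopal Preferences and Their Facets

**Definition 3 (Polytopal risk measure).** Let $S\subset[0,\infty)$ be finite, and let $P$ be a nonempty polytope of mean-one probability distributions on $S$. Define
$$
\rho_P(X)=\min\{\mathbb E[XZ]:\text{the law of }Z\text{ lies in }P\},
$$
where the minimum also ranges over all couplings of $X$ and $Z$. A measure of this form is *polytopal*. It has *algebraic data* if $S$ and the vertices of $P$ are algebraic.

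CVaR at level $r$ is the case $P=\{r\delta_{1/r}+(1-r)\delta_0\}$, and finite mixtures of CVaRs are the cases where $P$ is a single point.

The class is strictly larger. Let $P$ be the segment from $\frac12\delta_0+\frac12\delta_2$ to $\frac34\delta_{1/2}+\frac14\delta_{5/2}$. Indicators of nested events of probabilities $\frac12$ and $\frac34$ have values $0$ and $\frac38$, but their sum has value $\frac12$. A mixture of CVaRs would be additive on this pair.

**Lemma 1 (Rank of polytopal measures).** The measure $\rho_P$ is max-affine and has rank at most $|S|-1$, with equality when $P$ is a single law with support $S$. If $P$ consists of all mean-one laws on $S$ satisfying $J$ constraints $\mathbb Ef_i(Z)\le0$, the rank is at most $J+1$.

So a mixture of CVaRs at $k$ levels in $(0,1)$ has rank $k$. A single divergence constraint gives rank at most two, however large $S$ is. The next statement shows that the rank, rather than $|S|$, controls the number of facets. From now on, implied constant factors may depend on the fixed measure.

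**Proposition 1 (Facet count).** Let $\rho$ be polytopal of rank $k$. For each $x\in\mathbb R^m$ there is a list $\mathcal L(x)$ of $O(m^k)$ vectors such that $\rho(p,x)=\max_{c\in\mathcal L(x)}\langle c,p\rangle$ on $\Delta_m$. For algebraic data, the list is computable in time polynomial in $m^{k+1}$ and the length of $x$.

Both statements are proved in Appendix B.

### 3.2 Exact Optimization

**Theorem 1 (Exact LP for polytopal risk).** Let $\rho$ be polytopal of rank $k$. An optimal incentive-compatible scheme is obtained from a linear program with $O(n^2m^{k+1})$ variables, constraints and nonzero coefficients. For algebraic data it is computed exactly in time $L^{O(k+1)}$, with an absolute constant in the exponent.

The proof is in Appendix C.

For $k=1$ this recovers Chen's tractability theorem. Inserting the lists of Proposition 1 into Chen's program would give up to order $n^2m^{2k+1}$ nonzero coefficients. We list the facets of the recommended action only, and bound each competing action by a coupling. For CVaR this uses more variables but lowers the bound on nonzero coefficients from $O(n^2m^3)$ to $O(n^2m^2)$.

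## 4 The Tractability Boundary: Classification and Hardness

### 4.1 Measures of Finite Rank

**Theorem 2 (Classification).** A tame max-affine measure of finite rank is polytopal. If it is semialgebraic, it has algebraic data.

The proof is in Appendix D. It shows that curvature in the payoffs would create, after splitting two outcomes, a transportation problem with a high-dimensional set of dual solutions.

### 4.2 Hardness without Max-Affinity

All our hard instances have a uniform prior, and the sender earns $1$ from one action $a_0$ and $0$ from the others.

**Theorem 3 (NP-hardness).** If $\rho$ is tame and not max-affine, then deciding whether $\mathrm{OPT}>0$ is NP-hard.

The proof is in Appendix G and uses the reductions of Appendices E and F.

Unless $\mathrm P=\mathrm{NP}$, the theorem also excludes every multiplicative approximation under exact incentive compatibility. It applies as soon as $h$ fails to be convex and piecewise affine, as in the following semialgebraic examples.

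| Measure | $h(s)$ |
|---|---|
| Expectile at level $0<\alpha<\frac12$ | $\alpha s/(\alpha s+(1-\alpha)(1-s))$ |
| $\mathbb EX-\lambda\mathbb E(\mathbb EX-X)^+$, $0<\lambda\le1$ | $s-\lambda s(1-s)$ |
| Gini: $\mathbb E\min(X,X')$, with $X'$ an independent copy | $s^2$ |
| $\min\{\mathrm{CVaR}_{1/2},\ \frac12\mathbb E+\frac12\mathrm{CVaR}_{1/4}\}$ | has a concave kink at $\frac23$ |

### 4.3 Hardness from Rank and the Dichotomy

**Theorem 4 (The exponent grows with the rank).** Let $\rho$ be tame and max-affine, with rank at least $k\ge1$. Then $k$-Clique on $N$ vertices reduces to deciding $\mathrm{OPT}>0$ in time $O_{\rho,k}(N^C)$, where $C$ is absolute. Hence, under ETH, there are absolute constants $\gamma>0$ and $k_0$ such that for $k\ge k_0$ this problem has no $O(L^{\gamma k})$-time algorithm.

The proof is in Appendix H.

**Theorem 5 (Dichotomy).** Assume ETH, and let $\rho$ be a continuous, semialgebraic, law-invariant coherent risk measure. Exact persuasion under $\rho$ is solvable in polynomial time if and only if $\rho$ is polytopal. The "only if" direction holds for every continuous tame measure.

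*Proof.* A polytopal measure has finite rank by Lemma 1. If it is semialgebraic, it has algebraic data by Theorem 2, so Theorem 1 applies. By Theorem 2, any other tame measure either fails to be max-affine or has infinite rank. Theorem 3 covers the first case, and Theorem 4 with $k$ arbitrarily large covers the second. ∎

## 5 Conclusion

Among continuous semialgebraic law-invariant coherent measures, the tractability of CVaR persuasion extends to the polytopal ones and, under ETH, no further. Within that class the rank determines the exponent of the running time up to a constant factor. Outside it, hardness needs no succinct encoding of the preference: one fixed standard risk measure and an explicit payoff table are enough.

## A Limitations

The classification does not cover measures that are not tame, or discontinuous ones such as the essential infimum. The number of actions grows in our hard instances. The lower bounds concern exact incentive compatibility, and one case of Theorem 3 uses payoffs with polynomially many bits. The upper and lower exponents agree only up to a constant factor.

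## B Proofs of Lemma 1 and Proposition 1

Let $\rho=\rho_P$, and set
$$
B=\{b\in\mathbb R^S:\langle b,\nu\rangle\le0\text{ for all }\nu\in P\},\qquad\varphi_b(t)=\min_{z\in S}(zt+b_z).
$$

### B.1 Duality

If $b\in B$ and $Z$ has law $\nu\in P$, then
$$
\mathbb E\varphi_b(X)\le\mathbb E[XZ]+\langle b,\nu\rangle\le\mathbb E[XZ].\tag{2}
$$
In particular, $(\varphi_b(x_j))_j\in U(x)$.

The function $\rho(\cdot,x)$ is the value of a minimization LP with right-hand side $p$, so it is max-affine. Optimizing over couplings with a free first marginal gives
$$
\max_p\{\langle c,p\rangle-\rho(p,x)\}=\max_{\nu\in P}\sum_z\nu(z)\max_j(c_j-zx_j).\tag{3}
$$
Hence every $c\in U(x)$ satisfies $c_j\le\varphi_b(x_j)$ for some $b\in B$, namely $b_z=\max_j(c_j-zx_j)$. For finite lotteries this proves
$$
\rho(X)=\max_{b\in B}\mathbb E\varphi_b(X).\tag{4}
$$

The formula extends to every $X$ with values in a compact interval $I$. Approximate $X$ uniformly by finite lotteries in $I$, and replace each optimal $b_z$ by $\max_{t\in I}(\varphi_b(t)-zt)\le b_z$. This keeps $b$ in $B$ and leaves $\varphi_b$ unchanged on $I$. The new vectors are bounded, because $\varphi_b$ is $(\max S)$-Lipschitz and its expectation lies in $I$. A limit point attains (4).

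### B.2 Upper Bounds on the Rank

Fix $x$, a full-support $p$, and an optimal coupling with second marginal $\nu$. For each $j$ choose $z_j$ such that $(j,z_j)$ has positive mass.

Let $c\in\partial(p,x)$, and take $b\in B$ with $c_j\le\varphi_b(x_j)$ for all $j$. These inequalities and those in (2) must all be tight. So $c_j=z_jx_j+b_{z_j}$ and $\langle b,\nu\rangle=0$, which gives $\dim\partial(p,x)\le|S|-1$.

Suppose $P$ is given by $J$ moment constraints. By LP duality, each $b\in B$ is dominated by a vector $z\mapsto t(1-z)+\sum_is_if_i(z)$ with $s\ge0$, and this vector is also in $B$. Using it in place of $b$ gives the bound $J+1$.

### B.3 Low-Dimensional Families of Dual Solutions

Let $k$ be the rank. Take a face $Q$ of $P$, a relative interior point $\nu$ of $Q$, and its support $T$. Let $B_Q$ consist of those $b\in B$ that vanish on $Q$ and for which each $z\in T$ is the unique minimizer in $\varphi_b(t_z)$ for some $t_z\in\mathbb R$. These conditions are linear in $(b,t)$, so $B_Q$ is convex. Let $W_Q\subseteq\mathbb R^T$ be the affine hull of $\{b|_T:b\in B_Q\}$.

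We claim that $\dim W_Q\le k$. Fix $b\in B_Q$ with witnesses $t=(t_z)_{z\in T}$. The same witnesses work for every nearby $b'\in B_Q$, so $c=(zt_z+b'_z)_{z\in T}$ belongs to $U(t)$. Moreover,
$$
\langle c,\nu\rangle=\sum_z\nu(z)zt_z\ge\rho(\nu,t),
$$
because the sum is the cost of a feasible coupling. Thus $c\in\partial(\nu,t)$, and the claim follows.

If $P=\{\nu\}$ has support $S$, then $B_P$ is relatively open in $\nu^\perp$ and contains $b_z=z^2-\mathbb EZ^2$. So $k\ge|S|-1$, which completes Lemma 1. ∎

### B.4 Counting Facets

Fix $x\in\mathbb R^m$ and let $I=[\min_jx_j-1,\max_jx_j+1]$. For $\beta\in W_Q$ define
$$
\varphi_\beta(t)=\min_{z\in T}(zt+\beta_z),\qquad\hat\beta_z=\max_{t\in I}(\varphi_\beta(t)-zt)\quad(z\in S).
$$
Call $\beta$ *valid* if $\hat\beta\in B$. Since $\varphi_\beta=\varphi_{\hat\beta}$ on $I$, a valid $\beta$ gives a vector $c(\beta)=(\varphi_\beta(x_j))_j\in U(x)$. By LP duality each $\hat\beta_z$ is a minimum of $O(1)$ affine functions of $\beta$. So validity is a closed condition, decided by the signs of $O(1)$ affine functions.

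Let $c$ be a facet, meaning that $\rho(\cdot,x)=\langle c,\cdot\rangle$ near some full-support $p$. Then $\partial(p,x)=\{c\}$, so $c$ is an extreme point of $U(x)$. We show that $c=c(\beta)$ for a valid $\beta$.

Take atomless laws with support $I$ that converge weakly to the lottery $(p,x)$. For each of them take an optimal $b$ in (4) and an optimal coupling $(X,Z)$. Let $Q$ be the face containing the law of $Z$ in its relative interior. Equality in (2) shows that $b$ vanishes on $Q$ and that $\varphi_b(X)=XZ+b_Z$ almost surely. Since $X$ is atomless, $b\in B_Q$. Since its support is $I$, the restriction $\beta=b|_T$ satisfies $\varphi_\beta=\varphi_b$ on $I$. Hence $\hat\beta\le b$, and $\beta$ is valid.

These vectors $\beta$ are bounded, because each of their lines touches $\varphi_b$ on $I$. Pass to a subsequence with $Q$ fixed and $\beta$ convergent. As $Z$ is bounded, $\rho$ is continuous under weak convergence on $I$. The limit $\beta$ is therefore valid and satisfies $\langle c(\beta),p\rangle=\rho(p,x)$. So $c(\beta)=c$.

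Now cut each $W_Q$ by the hyperplanes that decide validity and by the $O(m)$ hyperplanes $zx_j+\beta_z=z'x_j+\beta_{z'}$. This gives $O(m^k)$ relatively open cells, on each of which $c(\beta)$ is affine. If this map takes an extreme point of $U(x)$ as a value on a valid cell, it is constant on that cell. One point from each valid cell therefore yields a list inside $U(x)$ that contains every facet.

The spaces $W_Q$ depend only on $(S,P)$ and are defined over the field generated by these data. The cells can be enumerated by inserting one hyperplane at a time and solving LPs. Linear programming over a fixed real number field takes polynomial time (Adler and Beling, 1994). ∎

## C Proof of Theorem 1

A *label* is a pair $s=(a,c)$ with $c\in\mathcal L(u(\cdot,a))$. There are $O(nm^k)$ labels. Use nonnegative variables $q^s_\omega$, $\pi^{s,a'}_{\omega z}$ and $\lambda^{s,a'}_\nu$, where $a'\in\mathcal A$, $z\in S$ and $\nu$ is a vertex of $P$. Maximize
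$$
\sum_{s=(a,c)}\sum_\omega q^s_\omega v(\omega,a)
$$
subject to $\sum_sq^s=\mu_0$ and, for every $s=(a,c)$ and $a'$,
$$
\sum_z\pi^{s,a'}_{\omega z}=q^s_\omega\quad(\omega\in\Omega),\qquad\sum_\omega\pi^{s,a'}_{\omega z}=\sum_\nu\lambda^{s,a'}_\nu\nu(z)\quad(z\in S),
$$
$$
\sum_{\omega,z}\pi^{s,a'}_{\omega z}\,z\,u(\omega,a')\le\langle c,q^s\rangle.
$$

Take a feasible solution and a label of positive mass, with posterior $\mu$. After normalization, $\pi^{s,a'}$ couples $\mu$ with a law in $P$. Hence
$$
\rho(\mu,u(\cdot,a'))\le\langle c,\mu\rangle\le\rho(\mu,u(\cdot,a)),
$$
and recommending $a$ is incentive compatible.

Conversely, take an incentive-compatible scheme. Label each signal by its action and a vector of the list that is active at its posterior. Choose an optimal coupling for every $a'$, and weight everything by the probability of the signal. The constraints within a label are homogeneous, so summing over signals with the same label gives a feasible solution of the same value.

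Each pair $(s,a')$ contributes $O(m)$ variables, constraints and nonzero coefficients. The running time follows from Proposition 1 and Adler and Beling (1994). ∎

## D Proof of Theorem 2

Let $k$ be the rank. Define
$$
\mathcal E_d=\{(p,q)\in\Delta_d\times\mathbb R^d:\langle q,x\rangle\ge\rho(p,x)\text{ for all }x\}.
$$
Testing $x=\pm\mathbf 1$ and $x=\pm e_j$ shows that $q\in\Delta_d$ and that $q_j=0$ whenever $p_j=0$. The set $\mathcal E_d$ is compact, and it is convex because $\rho$ is convex in $p$. By law invariance, pushing a pair forward along any map $[d]\to[d']$ sends $\mathcal E_d$ into $\mathcal E_{d'}$.

Since $\rho(p,\cdot)$ is concave and positively homogeneous,
$$
\sigma_d(c,x):=\max_p\{\langle c,p\rangle-\rho(p,x)\}=\max_{(p,q)\in\mathcal E_d}\{\langle c,p\rangle-\langle x,q\rangle\}.
$$
This function is definable, jointly convex, and piecewise affine in $c$. It is differentiable exactly where the maximizing pair is unique, and its gradient there is $(p,-q)$. Call such a pair *exposed*. Let $\mathcal N_d$ be the set of exposed pairs in which $p$ has full support. Restricting any exposed pair to its support gives a member of some $\mathcal N_{d'}$.

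**Step 1: $\mathcal N_d$ is empty for $d>k+1$.** Suppose $(c,x)$ exposes $(p,q)\in\mathcal N_d$. Then $p$ is the unique maximizer of the piecewise-affine function $\langle c,\cdot\rangle-\rho(\cdot,x)$, so it remains a maximizer for all $c'$ near $c$. Hence $c'-\sigma_d(c',x)\mathbf 1\in\partial(p,x)$ for these $c'$, and $d-1\le k$.

**Step 2: a curved point.** Suppose some $\mathcal N_d$ is infinite, and take the largest such $d$. Let $O$ be the open set of points near which $\sigma_d$ is $C^2$ with gradient of full support. It has finitely many components, and each member of $\mathcal N_d$ is a limit of maximizers at points of $O$. So the Hessian is nonzero on an open subset of $O$, on which the gradient takes infinitely many values.

Only finitely many pairs are push-forwards to $[d]$ of members of $\bigcup_{d'>d}\mathcal N_{d'}$. Choose $(c,x)\in O$ with nonzero Hessian whose maximizer $(p,q)$ is not one of them. Subtracting a constant from $c$, assume that $\sigma_d(c,x)=0$.

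On $O$ the $cc$-block of the Hessian vanishes. Positive semidefiniteness then forces the $cx$-block to vanish. So near $(c,x)$,
$$
\sigma_d(c',x')=\langle c',p\rangle-\rho(p,x').
$$
The Hessian of $\rho(p,\cdot)$ at $x$ is nonzero, and it annihilates $\mathbf 1$ by translation invariance. It therefore has a nonzero off-diagonal entry, say the $(1,2)$ entry.

**Step 3: splitting two outcomes.** Let $K=k+2$. Replace each of the outcomes $1$ and $2$ by $K$ copies, giving $\hat d$ outcomes, and let $(\hat c,\hat x)$ be the duplicated vector. For $i,j\in[K]$, let $J_{ij}$ consist of copy $i$ of outcome 1, copy $j$ of outcome 2, and the outcomes $3,\dots,d$. We claim that near $(\hat c,\hat x)$,
$$
\sigma_{\hat d}(c',x')=\max_{i,j}\sigma_d(c'|_{J_{ij}},x'|_{J_{ij}}).\tag{5}
$$

The inequality $\ge$ is immediate. By continuity it suffices to prove $\le$ at points of differentiability. As such points tend to $(\hat c,\hat x)$, their maximizers, with the copies merged, tend to the unique maximizer $(p,q)$. So they eventually give mass to some copy of every original outcome.

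If the support of such a maximizer had more than $d$ elements, the merged pair would lie in the finite set excluded in Step 2. That set has positive distance from $(p,q)$. So the support is some $J_{ij}$, which proves (5).

**Step 4: a large subdifferential.** Give the copies strictly monotone payoffs $s_1,\dots,s_K$ close to $x_1$ and $t_1,\dots,t_K$ close to $x_2$. Call the resulting vector $x'$, and let
$$
M_{ij}=\rho(p,(s_i,t_j,x_3,\dots,x_d)).
$$
Since the mixed derivative is nonzero, we can orient the two sequences so that $M_{i+1,j}-M_{ij}$ strictly decreases in $j$. Put $\alpha_1=p_1c_1$, choose any increments
$$
\alpha_{i+1}-\alpha_i\in\big(M_{i+1,i+1}-M_{i,i+1},\ M_{i+1,i}-M_{ii}\big),
$$
and put $\beta_j=M_{jj}-\alpha_j$. For fixed $j$, the sequence $M_{ij}-\alpha_i$ decreases up to $i=j$ and increases afterwards. Thus $\alpha_i+\beta_j\le M_{ij}$, with equality for $i=j$.

Let $c'$ equal $\alpha_i/p_1$ on the copies of outcome 1, equal $(\beta_j-\sum_{l\ge3}p_lc_l)/p_2$ on the copies of outcome 2, and agree with $c$ elsewhere. If $x'$ is close enough to $\hat x$, then $c'$ is close to $\hat c$, and (5) gives
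$$
\sigma_{\hat d}(c',x')=\max_{i,j}(\alpha_i+\beta_j-M_{ij})=0.
$$
So $c'\in U(x')$, and it is tight at the belief $p$ placed on each $J_{ii}$. By convexity it is also tight at the average $\bar p$ of these beliefs, which has full support. The $K-1$ increments vary freely, so $\dim\partial(\bar p,x')\ge k+1$. This contradiction shows that every $\mathcal N_d$ is finite.

**Step 5: the polytope.** To each pair $(p,q)$ in the finite set $\mathcal N=\bigcup_d\mathcal N_d$, attach the mean-one law $\sum_jp_j\delta_{q_j/p_j}$. Let $P$ be the convex hull of these laws.

Every exposed pair of $\mathcal E_m$ is a push-forward of a member of $\mathcal N$, and all such push-forwards lie in $\mathcal E_m$. Therefore
$$
\sigma_m(c,x)=\max_{(p,q)\in\mathcal N}\sum_jp_j\max_i\Big(c_i-\frac{q_j}{p_j}x_i\Big),
$$
first at points of differentiability and then everywhere by continuity. By (3), the continuous convex functions $\rho(\cdot,x)$ and $\rho_P(\cdot,x)$ have the same conjugate, so they coincide. By (F1), $\rho=\rho_P$.

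In the semialgebraic case each $\mathcal N_d$ is a finite set defined over $\mathbb Q$, so its points are algebraic. ∎

## E Simulating Inequalities by Receiver Actions

A system of inequalities in $y\in[0,1]^N$ is *$\epsilon$-solvable* if some $y$ violates none of them by more than $\epsilon$. A *lottery term* is a function $y\mapsto\rho(p(y),x)$, where $p$ is an affine map into the interior of a simplex. Its *oscillation* is $\sum_l(\max_yp_l-\min_yp_l)$.

**Lemma 2 (Simulation).** Fix a tame $\rho$ and $\theta\in(0,\frac12]$. Consider a rational system made of affine inequalities and inequalities $f_j\le f_0$ for $j=1,\dots,R$, where each of $f_0,\dots,f_R$ is affine or a lottery term. Suppose that the oscillations sum to at most $\theta$, and that each lottery term has an outcome whose probability is always at least $2\theta$. Given $\epsilon>0$, one can construct an instance such that
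$$
\text{the system is }\epsilon\text{-solvable}\ \Rightarrow\ \mathrm{OPT}>0\ \Rightarrow\ \text{the system is }2\epsilon\text{-solvable}.
$$
Let $H$ bound the length of the system, the magnitudes of its data, $1/\epsilon$ and all $1/p_l(y)$. The construction evaluates two fixed constants to $O(\log H)$ bits. Apart from this, its time is a polynomial of absolute degree in the length and $\log H$.

*Proof.* **Step 1: the goal.** Replace each affine inequality $\lambda\le0$ by a new function $f_j=C(\lambda-3\epsilon/2)$, where $C\epsilon/2\ge\max|f_0|+2\epsilon$. Then add $3\epsilon/2$ to $f_0$. An $\epsilon$-solution now satisfies $f_j\le f_0-\epsilon/2$ for all $j\ge1$. A point with $f_j\le f_0+\epsilon/2$ for all $j$ is a $2\epsilon$-solution of the original system.

Take a uniform prior and the sender payoff $\mathbf 1\{a=a_0\}$. Every belief occurs in some splitting of the prior, so $\mathrm{OPT}>0$ exactly when $a_0$ is a best response at some belief.

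We build an action $a_j$ for each $f_j$, and further actions called *guards*. A belief *represents* $y$ if every $a_j$ has value within $\epsilon/4$ of $f_j(y)$. It is *admissible* if no guard beats $a_0$. It suffices to ensure that every $y$ is represented by an admissible belief, and that every admissible belief represents some $y$.

**Step 2: guards.** Fix a rational $s_0\in(0,1)$ near which $h$ is $C^3$, with $h'(s_0)>0$. The constants $h(s_0)$ and $h'(s_0)$ are computable to $b$ bits in time polynomial in $b$, the second by finite differences.

For a set $T$ of states and a small $\delta>0$, the guard of $T$ pays $D(\mathbf 1_T-\xi)$. Here $\xi$ is a rational within $h'(s_0)\delta/8$ of $h(s_0)+h'(s_0)\delta/2$. Its value is $D(h(\mu(T))-\xi)$. Choose $D$ so that $Dh'(s_0)\delta/4$ exceeds the magnitude of every payoff of $a_0$. The guard then loses to $a_0$ when $\mu(T)\le s_0$ and beats it when $\mu(T)\ge s_0+\delta$.

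**Step 3: registers.** Let $\Omega=[K]\times\{0,1\}$, where $Ks_0$ is an integer between $4$ and $K-4$. Call $\{i\}\times\{0,1\}$ block $i$, and call $(i,1)$ its upper state.

For each $i\ne1$, choose a cyclic order of the blocks in which $i$ comes $Ks_0$ places after $1$, and guard every window of $Ks_0$ consecutive blocks. The windows have average mass $s_0$, so at an admissible belief any two differ by at most $K\delta$. Two consecutive windows differ exactly in blocks $1$ and $i$. Hence every block has mass within $2K\delta$ of $1/K$.

The *register* $r_i$ is the conditional probability of the upper state within block $i$. Its *literals* are $r_i$ and $1-r_i$. For $j\in\{0,1,2\}$, guard a set made of at most four states from distinct blocks together with $Ks_0-j$ other whole blocks. This bounds the sum of the corresponding literals by $j+O(K^3\delta)$.

Up to this error we can set a register to $0$, to $1$, or to a literal of another register. We can also impose $r=(r'+r'')/2$, by taking a copy $\tilde r$ of $r$ and requiring $r+\tilde r=r'+r''$. If all blocks have mass $1/K$ and these relations hold exactly, the belief is admissible.

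**Step 4: affine functions.** Reserve $N$ registers for $y$. An affine map $[0,1]^N\to[0,1]$ is a convex combination of $0$, $1$ and literals of $y$. Round the weights down to $b$ bits and put the remainder on $0$. The error is at most $(N+1)2^{-b}$.

The binary digits of the weights are powers of $\frac12$ that sum to one. So they are the leaf weights of a full binary tree, as in Knuth and Yao (1976). Averaging up this tree places the rounded function in a register, using $O(Nb)$ registers.

**Step 5: actions.** For an affine $f_j$, place $\frac12+f_j/(2M)$ in two registers, with $M$ large. Let $T$ consist of their upper states and $Ks_0-1$ other blocks. With exact registers, $\mu(T)=s_0+f_j/(KM)$. The action paying $KM(\mathbf 1_T-h(s_0))/h'(s_0)$ then has value $f_j+O(f_j^2/M)$. Round its two payoffs to rationals within $\epsilon/16$.

For a lottery term with $d$ outcomes, let outcome $d$ be the one of probability at least $2\theta$. For $l<d$, let $p_l^-$ and $p_l^+$ be the minimum and maximum of $p_l$, and set
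$$
n_l=\lfloor Kp_l^-\rfloor,\qquad w_l=\lceil K(p_l^+-p_l^-)\rceil+1.
$$
Compute $(Kp_l(y)-n_l)/w_l\in[0,1]$ and copy it into $w_l$ registers. The action pays $x_l$ on their upper states and on $n_l$ further whole blocks, disjointly for different $l$. It pays $x_d$ elsewhere. There are enough blocks, because
$$
\sum_{l<d}(n_l+w_l)\le K(1-\theta)+2d\le K
$$
once $K\ge2d/\theta$. With exact registers the action has law $(p(y),x)$.

**Step 6: parameters.** Choose $M$ and then $b$ so that the Taylor error and the effect of rounding in Step 4 total at most $\epsilon/16$. For lottery terms this uses (F2). Neither choice depends on $K$.

The copies in Step 5 use at most $\theta K$ registers, plus two per outcome. All other registers number a polynomial in the length and $b$. So a polynomially large $K$ has room for all of them.

Errors in the register relations accumulate at most additively. We can therefore choose $\delta=H^{-O(1)}$ so that these errors and the unequal block masses change each value by at most $\epsilon/16$. Finally choose $D$. Both properties in Step 1 now hold. ∎

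## F Reductions from Curvature

A *quadratic system of dimension $k$* consists of affine inequalities on a unit cube and one inequality $\ell(y)\le\|s(y)\|^2$. Here $\ell$ is linear and $s$ is a linear map into $\mathbb R^k$.

**Lemma 3 (Gap problems).** Each of the following reduces in polynomial time to distinguishing $0$-solvable quadratic systems from those that are not $\epsilon$-solvable:

(a) 3-SAT with $N$ variables, with dimension $1$ and $\epsilon=4^{-3N-3}$;

(b) $k$-Clique on $N$ vertices, with dimension $k$ and $\epsilon=1/(100kN^2)$.

*Proof.* (a) Let $J=3N$ and $\Lambda(t)=\min(2t,2-2t)$. Use variables $y_0,\dots,y_J$, where $y_{3i}$ stands for Boolean variable $i\in\{0,\dots,N-1\}$. Require $y_j\le\Lambda(y_{j-1})$ and $y_{3i+1}\le\frac14$, and require the literals of each clause to sum to at least $\frac78$. The quadratic inequality is
$$
y_0-\sum_{j\ge1}4^{-j}y_j\le y_0^2.
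$$
Put $\Lambda_j=\Lambda(y_{j-1})$ and $e_j=(\Lambda_j-y_j)(2-\Lambda_j-y_j)$. The identity $4t(1-t)=\Lambda(t)(2-\Lambda(t))$ telescopes to
$$
y_0-\sum_{j\ge1}4^{-j}y_j-y_0^2=4^{-J}y_J(1-y_J)+\sum_{j\ge1}4^{-j}e_j.\tag{6}
$$

Given a satisfying assignment, set $y_J=0$ and work backwards. Take $y_{j-1}=y_j/2$, except that $y_{3i}=1-y_{3i+1}/2$ when variable $i$ is true. All constraints hold and (6) vanishes.

Conversely, an $\epsilon$-solution has $e_j\ge-2\epsilon$ for all $j$. If some $\Lambda_j-y_j$ exceeded $\frac14$, then $e_j>\frac1{16}$ and (6) would exceed $\epsilon$. So $\Lambda(y_{3i})\le\frac12+\epsilon$, and each $y_{3i}$ is within $\frac14+\frac\epsilon2$ of $0$ or $1$. Rounding satisfies every clause, since three false literals would sum to less than $\frac78-\epsilon$.

(b) Use variables $y_{iv}$ for $i\in[k]$ and $v\in[N]$. Require $\sum_vy_{iv}=1$, and require $y_{iv}+y_{jw}\le1$ whenever $i\ne j$ and $v,w$ are equal or nonadjacent. Let
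$$
s_i=\sum_v\frac vN\,y_{iv},\qquad\ell=\sum_{i,v}\Big(\frac vN\Big)^2y_{iv}.
$$
A clique gives an exact solution.

Given an $\epsilon$-solution, normalize each row to sum to one. Then $\ell-\|s\|^2$ is at most $(4k+1)\epsilon$, and it equals the sum over the rows of the variance of $v/N$. A row with no entry above $\frac23$ has variance at least $1/(6N^2)$. So every row has such an entry, and these entries form a clique. ∎

**Lemma 4 (Using curvature).** Let $\rho$ be tame, and let
$$
G(w)=\rho\Big((1-\eta)\sum_jp_j(w)\delta_{x_j}+\eta\,\mathrm{Unif}[0,1]\Big)\tag{7}
$$
for $w$ near $0\in\mathbb R^k$. Assume that $x$, $\eta\in[0,1)$ and the affine map $p$ are rational, and that $p(0)$ has full support. Suppose $G$ is $C^3$ near $0$, with positive or negative definite Hessian at $0$.

(a) If $k=1$ and $\eta=0$, deciding $\mathrm{OPT}>0$ is NP-hard.

(b) $k$-Clique reduces to this problem in time $O_{G}(N^C)$, with $C$ absolute.

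*Proof.* Take the corresponding system from Lemma 3. Choose a matrix $A$ with $A^\top\nabla^2G(0)A=\pm2I$, and define
$$
f(y)=\tau^{-2}\big(G(\tau As(y))-G(0)\big),\qquad g(y)=\tau^{-1}\langle\nabla G(0),As(y)\rangle\pm\ell(y).
$$
Taylor's theorem gives
$$
f-g=\pm(\|s\|^2-\ell)+O(\tau N^3).
$$
Replace the quadratic inequality by $g\le f$ in the positive case and by $f\le g$ in the negative case.

Take $\tau$ to be a small constant multiple of $\epsilon/N^3$. If $\eta>0$, replace the uniform law by $O(\tau^{-2}\epsilon^{-1})$ equally spaced atoms, using (F1). Round $G(0)$, $\nabla G(0)$ and $A$ to $O(\log(N/\epsilon))$ bits. They can be computed by finite differences and Cholesky factorization in time polynomial in the number of bits. With suitable constants, the total error is at most $\epsilon/4$.

By homogeneity and translation invariance, $f$ is now a lottery term. Its oscillation is $O(\tau N)$, and it has an outcome of constant probability. Lemma 2 with tolerance $\epsilon/4$ gives $\mathrm{OPT}>0$ exactly for yes-instances.

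In (a), all numbers have polynomially many bits. In (b), there are $O(N^{12})$ atoms, and all constants are needed to only $O(\log N)$ bits. So the degree of the running time is absolute. ∎

## G Proof of Theorem 3

Call a function on a polytope *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine functions. An interior point is a *convex crease point* if the function is locally the maximum of two distinct affine functions that agree at that point. A *concave crease point* is defined with the minimum. A *crease* is a connected component of the set of such points.

A piecewise-affine function without concave creases is convex, as one sees by restricting it to generic segments. A *rational simplex of lotteries* is a family $w\mapsto\sum_iw_iF_i$, where $w$ ranges over a simplex and the $F_i$ are rational finite lotteries.

### G.1 Concave Creases

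A concave crease along a level set does not directly encode a disjunction. The next lemma shows that coherence always supplies a crease of the useful kind.

**Lemma 5.** Let $\rho$ be tame, with $\rho(\cdot,x)$ piecewise affine for every $x$. Suppose that on every rational simplex of lotteries, $\rho$ is constant along each concave crease. Then $\rho$ is max-affine.

*Proof.* Suppose some $\rho(\cdot,x)$ is not convex. By (F1) and translation, we may take $x$ rational with $\min_jx_j=0$. There is a concave crease, on which $\rho$ has a constant value $\kappa$. We have $\kappa>0$, because $\rho\ge0$ and a concave crease point is not a local minimum.

By (F3), $\rho$ strictly increases along rays from $\delta_0$ wherever it is positive. These rays therefore cross the crease transversally. So there is a rational lottery $F$ on $[0,\infty)$ for which
$$
g(s)=\rho(sF+(1-s)\delta_0)
$$
has a concave kink at some $s^*\in(0,1)$, with $g(s^*)=\kappa$.

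For $t>1$, let $F^t$ be $F$ with its payoffs multiplied by $t$. On the triangle $w_1,w_2\ge0$, $|w|:=w_1+w_2\le1$, define
$$
V_t(w)=\rho\big(w_1F+w_2F^t+(1-|w|)\delta_0\big).
$$
This function is piecewise affine in $w$ and concave in $t$. It satisfies $V_t(s,0)=g(s)$ and $V_t(0,s)=tg(s)$. Monotonicity and (F1) give
$$
g(|w|)\le V_t(w)\le\frac{w_1+tw_2}{|w|}\,g(|w|).\tag{8}
$$

**Step 1: convex creases do not move with $t$.** By o-minimality, on some interval $(1,t_0)$ the affine pieces of $V_t$ can be listed as distinct functions $\ell^t_1,\dots,\ell^t_r$ with $C^1$ coefficients. Shrink the interval so that, for all $i,j,l$, each of the following statements holds for all $t$ or for none:

- $\ell_i^t$ and $\ell_j^t$ form a convex crease;
- $\ell_l^t=\ell_i^t$ on the whole set $\{\ell_i^t=\ell_j^t\}$.

Fix $t$ and a convex crease formed by $i$ and $j$. At all but finitely many of its points $w$, every piece equal to $V_t$ at $w$ agrees with $\ell_i^t$ on the whole line of the crease. Near $(w,t)$, only these pieces occur. They differ from $\ell_i$ by distinct multiples of $\ell_i-\ell_j$, so they are pairwise unequal off the surface $\{\ell_i=\ell_j\}$. By continuity, $V$ equals a single piece on each side of that surface. Hence $V=\max(\ell_i,\ell_j)$ on a neighborhood of $(w,t)$.

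Concavity in $t$ now forces $\partial_t(\ell_i^t-\ell_j^t)(w)=0$. So this derivative vanishes on the line and is a multiple of $\ell_i^t-\ell_j^t$. As this holds for every $t\in(1,t_0)$, the line does not depend on $t$.

Let $\mathcal H$ consist of these finitely many lines and the sides of the triangle. Let $\mathcal Z$ be the finite set of points that lie on two lines of $\mathcal H$.

**Step 2: a level curve.** Choose $\delta>0$ such that $s^*+\delta<1$, $g$ is affine on $[s^*,s^*+\delta]$, and no point of $\mathcal Z$ has $s^*<|w|\le s^*+\delta$. Choose a rational $t\in(1,t_0)$ with $t\kappa<g(s^*+\delta)$.

By (8) and (F3), the closed set $\Gamma=\{V_t=t\kappa\}$ meets each ray from the origin exactly once. It is therefore a simple polygonal arc from $(0,s^*)$ to a point $(s',0)$. Apart from its first point it lies in $s^*<|w|<s^*+\delta$, and so it avoids $\mathcal Z$. By hypothesis, a concave crease whose closure meets $\Gamma$ lies in $\Gamma$.

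**Step 3: following the crease.** The function $V_t(0,\cdot)=tg$ is not convex near $s^*$. So a concave crease starts at $(0,s^*)$. Let $w$ be the end of the longest initial part of $\Gamma$ that is covered by closures of concave creases. Exactly one concave crease $E$ ends at $w$. Since $w\notin\mathcal Z$, all convex creases near $w$ lie on one line $\Lambda$ through $w$. If $w=(s',0)$, take $\Lambda$ to be the axis $w_2=0$.

If $E\subset\Lambda$, then $w$ is interior and $V_t$ is affine on each side of $\Lambda$ near $w$. The crease then continues through $w$, a contradiction.

Otherwise, $E$ splits a half-disc bounded by $\Lambda$ into two sectors. Their affine functions agree only on the line of $E$, so $V_t|_\Lambda$ has a kink at $w$. If $w$ is interior, this is impossible because $V_t$ is affine on the opposite half-disc. If $w=(s',0)$, it is impossible because $g$ is affine near $s'$. ∎

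### G.2 Completing the Proof

**Case 1: curvature.** Suppose that, for some $d$, the Hessian of $\rho(p,x)$ in $p$ is nonzero at an interior point near which $\rho$ is $C^3$. Then the second derivative is nonzero at a rational point in a rational direction, and Lemma 4(a) applies.

**Case 2: no curvature.** We first show that $\rho(\cdot,x)$ is piecewise affine for every $x$. Fix $d$. For a dense set of $x$, the slice at $x$ of the $C^3$ locus is dense in $\Delta_d$. It has a bounded number of components, and $\rho(\cdot,x)$ is affine on each. So for these $x$ the function is piecewise affine with a bounded number of pieces.

For any other $x$, take a sequence of such points converging to $x$. Pass to a subsequence along which the coefficient vector of each piece either converges or diverges in a limiting direction. Off the hyperplanes orthogonal to these directions, $\rho(\cdot,x)$ equals one of the limit pieces. By continuity it does so everywhere.

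Since $\rho$ is not max-affine, Lemma 5 gives a rational simplex of lotteries and a concave crease on which $\rho$ is not constant. Write $V(w)$ for the value on this simplex. Near a point $w^0$ of the crease, $V=\min(\ell_1,\ell_2)$. The two gradients are linearly independent, because $\ell_1$ is not constant on $\{\ell_1=\ell_2\}$.

Take $w^0$ on a rational line transversal to the crease, and let $e_1,e_2$ be the basis dual to the two gradients in their span. These objects are determined by finitely many values of $V$ at rational points, so they can be approximated to $b$ bits in time polynomial in $b$.

Given a 3-SAT formula with $N$ variables, let $\tau$ be a small constant multiple of $1/N$, and put
$$
f_i(y)=\tau^{-1}\Big(V\big(w^0+\tau y_ie_1+\tau(1-y_i)e_2\big)-V(w^0)\Big)=\min(y_i,1-y_i).
$$
These are lottery terms of total oscillation $O(N\tau)$. Round their data so that each changes by at most $\epsilon=\frac1{20}$. Impose $f_i\le f_0:=0$, and require the literals of each clause to sum to at least $1$.

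A satisfying assignment is an $\epsilon$-solution. In a $2\epsilon$-solution each $y_i$ is within $3\epsilon$ of $0$ or $1$, and rounding satisfies every clause because $9\epsilon<1-2\epsilon$. Lemma 2 completes the reduction. ∎

## H Proof of Theorem 4

Choose $x$ and a full-support $p$ with $\dim\partial(p,x)\ge k$. After an affine change of payoffs, $x\in[0,1]^d$. Let $\bar c$ be a relative interior point of $\partial(p,x)$.

The direction space of $\partial(p,x)$ is orthogonal to $p$, so it projects injectively into $\mathbf 1^\perp$. Let the columns of $E$ be $k$ independent vectors in this projection. For $w\ne0$, some $c\in\partial(p,x)$ has $\langle c-\bar c,Ew\rangle>0$. Hence
$$
\rho(p+Ew,x)-\langle\bar c,p+Ew\rangle
$$
vanishes at $0$ and is positive on the boundary of a small ball.

Replace the first term by a function $G$ of the form (7), with rational data close to $(p,E,x)$, payoffs in $[0,1]$, and a small rational $\eta>0$. By (F1) and (F2), the difference is still smaller at $0$ than anywhere on the boundary. This persists after subtracting any sufficiently small linear function, so each such perturbation has an interior minimizer.

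The function $G$ is convex, as a uniform limit of values of finite lotteries. It is also differentiable. Indeed, between consecutive points of $\{0,1,x_1,\dots,x_d\}$ the survival function is $\alpha(w)+\eta(1-t)$ with $\alpha$ affine. So each integral in (1) is a finite combination of values of an antiderivative of $\psi$ at affine functions of $w$, and is $C^1$ in $w$. At every point a minimizing $\psi$ gives a $C^1$ function that touches $G$ from above, which forces the convex function $G$ to be differentiable there.

It follows that the image of $\nabla G$ contains an open set. The set where $G$ is not $C^3$ has dimension less than $k$, and so does its image under the definable map $\nabla G$. By Sard's theorem, $\nabla^2G$ is nonsingular, and hence positive definite, at some $C^3$ point. This condition is open, so the point can be taken rational. Lemma 4(b), centered there, gives the reduction.

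For the last claim we recall the standard ETH bound for cliques (compare J. Chen et al., 2006). Under ETH there is $\delta>0$ such that 3-coloring on $r$ vertices has no $O(2^{\delta r})$-time algorithm (Impagliazzo, Paturi and Zane, 2001). Splitting the vertices into $k$ groups and listing the proper colorings of each group reduces it to $k$-Clique with $N\le k3^{\lceil r/k\rceil}$. So there is an absolute $\gamma_0>0$ such that, for every sufficiently large fixed $k$, $k$-Clique has no $O(N^{\gamma_0k})$-time algorithm. Take $\gamma=\gamma_0/C$, and take $k_0$ large enough that this bound applies and $\gamma k_0\ge1$. ∎
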